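# Tight Memory–Approximation Tradeoffs for Streaming Submodular Maximization with Multi-Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone submodular maximization subject to a $d$-knapsack constraint (SMDK) models the selection of a summary under several budgets. For normalized costs in $[\gamma,\delta]$, Wang, Li and Tan obtained a ratio of about $(1-\delta)/(1+d)$ in append-only streams, and half of that over sliding windows. We show that the decay with $d$ is governed by the available memory. First, for every fixed $d$, a deterministic single-pass algorithm with memory polynomial in $1/\gamma$ achieves the optimal ratio $1/2-\varepsilon$. Its sliding window version achieves $1/3-\varepsilon$. Second, for every integer $1\le s\le d$, the best ratio attainable with $\tilde O(\gamma^{-s})$ memory is

$$\Theta\big((s/d)^{1/(\lfloor 1/\delta\rfloor+1)}\big)$$

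in both models. The constants in this ratio are absolute, and the lower bound holds for randomized algorithms. The memory bounds hide large factors that depend on $d$ and $\varepsilon$.

## 1 Introduction

Data summarization, recommendation and influence maximization all ask for a small set of elements with high utility. The utility is usually monotone and submodular, and the set often has to respect several budgets at once. When the data arrive as a stream, the set must be chosen in one pass with little memory. When only recent data matter, it must also lie in a sliding window.

Wang, Li and Tan [16] studied this problem with $d$ unit budgets and costs in $[\gamma,\delta]$. Their KnapStream algorithm keeps $O(\varepsilon^{-1}\log(d/\gamma))$ candidates of at most $1/\gamma$ elements each, and has ratio $(1-\varepsilon)(1-\min\{\delta,1/2\})/(1+d)$. Their KnapWindow algorithm loses a further factor of two. For one knapsack, Hajiaghayi, Mittal and Monemizadeh [9] recently reached the optimal append-only ratio $1/2-\varepsilon$. For general $d$, the published single-pass guarantees known to us remain of order $1/d$.

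This leaves two questions. Must the ratio decay with $d$? If it must for small memory, how does it depend on the memory and on the largest cost? We answer both. Throughout, let

$$r=\lfloor 1/\delta\rfloor+1,\qquad h(\varepsilon)=\Big\lfloor \frac{28d}{\varepsilon}\,e^{-\varepsilon/(14\delta)}\Big\rfloor .$$

Our contributions are the following.

- We give KnapTree for append-only streams. It has ratio $1/2-\varepsilon$ with $O_{d,\varepsilon}(\gamma^{-1-h(\varepsilon)}\log(2/\gamma))$ memory. For every integer $1\le s\le d$, another choice of its parameters gives ratio $\frac1{20}(s/d)^{1/r}$ with $O_d(\gamma^{-s}\log(2/\gamma))$ memory. (Section 4)
- We give TreeWindow for sliding windows, with ratios $1/3-\varepsilon$ and $\frac1{20}(s/d)^{1/r}$. Its memory bounds have $\log(2\theta/\gamma)$ in place of $\log(2/\gamma)$, where $\theta$ is the spread of the singleton values. They do not depend on the window length. (Section 5)
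- We prove that no randomized algorithm with $o(\gamma^{-s-1})$ bits has ratio above $7(s/d)^{1/r}$ in either model, even for $f(S)=|S|$. (Section 6)

In particular, $h(\varepsilon)=0$ when $\delta<\varepsilon/(14\ln(28d/\varepsilon))$. In that range the ratios $1/2-\varepsilon$ and $1/3-\varepsilon$ need memory only nearly linear in $1/\gamma$, as in [16].

## 2 Related Work

We review submodular maximization (SM) in the batch setting and in data streams, and then identify the ideas that we borrow.

**SM in the batch setting.** Sviridenko [15] obtained the ratio $1-1/e$ for one knapsack. Kulik et al. [13] obtained $1-1/e-\varepsilon$ for any fixed number of knapsacks. For linear objectives, Doron-Arad et al. [5] gave an $\Omega(1/\sqrt d)$-approximation parameterized by $d$, together with hardness results.

**SM in data streams.** Badanidiyuru et al. [1] achieved $1/2-\varepsilon$ under a cardinality constraint $k$. Feldman et al. [7, Theorems 1.3 and 1.4] proved that ratio $1/2+\varepsilon$ requires $\Omega(\varepsilon n/k^3)$ bits on streams of length $n$, once $k$ is large in terms of $\varepsilon$. Setting all costs to $1/k$ transfers this barrier to SMDK for every $d$ and $\delta$.

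For one knapsack, the ratio $2/5-\varepsilon$ of [10] was raised to $1/2-\varepsilon$ in [9], with memory linear in the largest feasible size. We do not improve that case. For $d$ knapsacks, Yu et al. [17] obtained $1/(1+2d)-\varepsilon$ before [16]. For linear objectives, Ganguly and Sohler [8] approximated the optimal value within a factor $O(\sqrt d)$ and proved a space lower bound.

Over sliding windows, Epasto et al. [6] achieved $1/3-\varepsilon$ under a cardinality constraint, and $1/2-\varepsilon$ with memory that grows with the window. General reductions from append-only algorithms [4, 12, 16] lose a factor of at least two, so they give at most $1/4$ even for one knapsack. TreeWindow reaches $1/3-\varepsilon$ for every $d$.

**Borrowed ideas.** Guessing the optimum on the fly comes from [1]. Branching on rounded marginal gains appears in Huang et al. [11]. The separation of large and small elements is standard [13], and describing a cost by its distance from the budget is used in [5]. Load-dependent prices and quadratic potentials come from online packing [3] and drift analysis [14]. Our checkpoints follow smooth histograms [2], and the accounting that gives $1/3$ follows [6]. The hard instance uses knapsacks to enforce equations, in the spirit of [5, 8].

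## 3 Preliminaries

Section 3.1 fixes the problem and the models. Section 3.2 defines the sets against which our algorithms compete directly.

### 3.1 SMDK in Data Stream Models

Let $f$ be monotone and submodular with $f(\emptyset)=0$, and write $f(T\mid S)=f(S\cup T)-f(S)$. Each element has a cost vector $c(v)\in[\gamma,\delta]^d$, where $0<\gamma\le\delta\le1$. A set $S$ is *feasible* if $c(S)=\sum_{v\in S}c(v)\le\mathbf 1$. Vector inequalities are coordinatewise. Every singleton is feasible, and every feasible set has at most $1/\gamma$ elements.

At time $t$, the *active set* $A_t$ consists of all elements seen so far in the append-only model, and of the last $W$ elements in the sliding window model. The algorithm must return a feasible subset of $A_t$. We write $\mathrm{OPT}$ for the largest value of such a subset, and $\theta$ for the ratio of the largest to the smallest positive singleton value in the stream.

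The algorithm may evaluate $f$ on any set of stored elements. Upper bounds on memory count stored elements and numbers. Unlike [16], we assume that the lower bound $\gamma$ is known in advance.

### 3.2 Loose Sets and Short Sets

**Definition 1.** Let $K\ge1$ and $h\ge0$ be integers. For a set $P$, put $\sigma_j=1-c_j(P)$. The set $P$ is *$(K,h)$-loose* if all $\sigma_j\ge\gamma$ and there are *heads* $H_1,\dots,H_d\subseteq P$ with

$$|H_j|\le K,\qquad c_j(P\setminus H_j)\le K\sigma_j,\qquad \sum_{j:\,|H_j|\ge r}|H_j|\le h .$$

The set $P$ is *$(K,h)$-short* if it is feasible, $|P|\le K$, and $d|P|\le h$.

Outside a head, the total cost is comparable to the unused budget, so coarse rounding is harmless. A head of fewer than $r$ elements will also turn out to have predictable costs. Thus $h$ bounds the number of costs that must be guessed precisely.

## 4 The Append-only Streaming Algorithm

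We describe KnapTree in Section 4.1 and analyze it in Section 4.2.

### 4.1 The Algorithmic Description

The parameters are $K$, $h$ and an accuracy $\zeta$ whose reciprocal is an integer. We use the two settings of Table 1.

**Table 1: Parameter settings**

| Setting | Input | $\zeta$ | $K$ | $h$ |
|---|---|---|---|---|
| I | $0<\varepsilon<1$ | $1/\lceil6/\varepsilon\rceil$ | $2d/\zeta$ | $h(\varepsilon)$ |
| II | integer $1\le s\le d$ | $1/(600d)$ | $200d$ | $s-1$ |

Define

$$M=20dK,\qquad \lambda=\frac{\zeta}{6M},\qquad q=\frac{2M}{\lambda},\qquad \mu=\frac{\zeta}{8q}=\frac{3\lambda^2}{8}.$$

The numbers $q$, $1/\lambda$ and $1/\mu$ are integers. In Sections 4 and 5, $O(\cdot)$ hides factors that depend only on $d,K,h,\zeta$.

**Guesses.** Each $\Lambda\in\{2^i:i\in\mathbb Z\}$ is a guess for $\mathrm{OPT}$. It receives only the elements with $\zeta\gamma\Lambda\le f(\{v\})\le\Lambda$, and it takes no space until it receives one. It works with the monotone submodular function $g=\min\{1,f/\Lambda\}$. For each $\ell\in\{0,\mu,\dots,1\}$, it stores the latest received element with $g(\{v\})\ge\ell$.

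**Templates.** A *unit* is a vector $u$ whose $d$ coordinates are powers of two in $(\gamma/10,1]$. A *cap* is a vector $a\in(0,1]^d$ in which each $a_j$ is a multiple of $u_j/q$. The coordinate $a_j$ is *cheap* if it is within $Mu_j$ of one of $0,1,\frac12,\dots,\frac1K$, and *expensive* otherwise. A *template* consists of a unit and a set of at most $q$ caps that have at most $h$ expensive coordinates in total.

Given a template, let $z(S)=(c_j(S)/u_j)_{j\le d}$, and call $\|z(S)\|_1$ the *size* of $S$. An element is *small* if its size is at most $\lambda/2$, and *large* otherwise.

**Requests.** A request is launched from a set $S$ and examines the elements received after its launch. There are two kinds.

- A *single request* is a pair $(a,\ell)$, where $a$ is a cap of the template and $\ell\in\{0,\mu,\dots,1\}$. It completes at the first $v$ with $c(v)\le a$ and $g(v\mid S)\ge\ell$. It returns $\{v\}$ and is charged $a$.
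- A *batch request* is a price vector $y\in\{\lambda,2\lambda,\dots,3\}^d$. Starting from $B=\emptyset$, it adds each small $v$ with $g(v\mid S\cup B)\ge y\cdot z(v)$. It completes as soon as $g(B\mid S)\ge\mu$. It returns $B$ and is charged $c(B)$.

An unfinished batch satisfies $\lambda\|z(B)\|_1\le y\cdot z(B)\le g(B\mid S)<\lambda^2/2$, and the last element of a batch is small. Hence every batch, finished or not, satisfies

$$\|z(B)\|_1\le\lambda,\qquad y\cdot z(B)\le g(B\mid S).\tag{1}$$

**Trees.** The nodes of a *request tree* are the sequences of requests that contain at most $q$ single requests. The root is *reached* when the tree is created. A reached node $x$ has a set $S_x$ and a load $L_x$, which are $\emptyset$ and $0$ at the root.

When $x$ is reached, the requests leading to all its children are launched from $S_x$. When one completes, the corresponding child is reached. Its set is $S_x$ together with the returned elements, and its load is $L_x$ plus the charge. Thus $c(S_x)\le L_x$ at every reached node. Since $g\le1$, at most $1/\mu$ batches complete along a path, so only $O(1)$ nodes can ever be reached.

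**Algorithm 1: KnapTree**

1. When $v$ arrives, do the following for each undiscarded guess that receives it.
   - If $v$ is its first element, create one tree for each template.
   - Update the stored singletons.
   - Show $v$ to all pending requests, and then launch the requests of the newly reached nodes.
2. Permanently discard all guesses $\Lambda<f(\{v\})$.
3. On a query, return the most valuable feasible set among $\emptyset$, the stored singletons and the sets $S_x$.

### 4.2 Theoretical Analysis

We first show that a tree can follow any set that fits its template (Lemma 1). Every loose or short set fits some template (Lemma 2), so KnapTree obtains about half of its value (Lemma 3). We then find a valuable loose or short subset of the optimum (Lemmas 4 and 5). Theorems 1 and 2 give the resulting ratio and complexity.

A set *fits* a template if its small elements have total size at most $M$, it has at most $q$ large elements, and each large element $o$ has a cap $a(o)$ in the template with $c(o)\le a(o)\le c(o)+u/q$. Subsets of a fitting set also fit.

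**Lemma 1.** *Fix a guess and a tree. Let $Q$ be a set of received elements that fits the template and has $k$ large elements. Let $x$ be a node with at most $q-k$ single requests that is reached before any element of $Q$ arrives. Then there is a node $x'$, equal to or below $x$ and with at most $k$ further single requests, such that*

$$g(Q)\le 2g(S_{x'})-g(S_x)+\zeta,\tag{2}$$

$$L_{x'}\le L_x+c(Q)+2u.\tag{3}$$

*The node $x'$ is reached by the time the last element of $Q$ is processed, and $x'=x$ if $Q=\emptyset$. If $|Q|\ge2$ and all elements of $Q$ are large, then $x'$ can be chosen so that (3) holds with $\gamma\mathbf 1$ subtracted from its right side.*

*Proof.* Cut $Q$, in arrival order, into blocks. Each large element forms its own block. Each maximal run of small elements is cut greedily into *small blocks* of size at most $\lambda$. There are at most $q+1$ runs, and every block of a run except the last has size above $\lambda/2$. So there are at most $2M/\lambda+q+1=2q+1$ small blocks.

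We walk down from $x$, treating the blocks in order. When we begin a block, the current node has been reached before the block's first element arrives. We maintain a vector $D\ge0$, initially zero. Let $y(D)_j$ be the least multiple of $\lambda$ that is at least $2D_j+\lambda$.

*A large block $\{o\}$.* Let $S$ be the current set. Follow the request $(a(o),\mu\lfloor g(o\mid S)/\mu\rfloor)$. Since $o$ qualifies, the request completes no later than $o$. Its gain is at least $g(o\mid S)-\mu$.

*A small block $Q_i$.* Consider the batch request $y(D)$ at the current node. If it completes no later than the last element of $Q_i$, follow it, add $z(B)$ to $D$ for the returned batch $B$, and repeat. Otherwise stay at the current node. Let $y^i=y(D)$, and let $Z_i$ be the unfinished batch that this request holds after the last element of $Q_i$. Close the block by replacing $D$ with the coordinatewise positive part $(D-z(Q_i))^+$.

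We now track $\|D\|_2^2$. By (1), following a batch $B$ from a set $S$ increases it by

$$2D\cdot z(B)+\|z(B)\|_2^2\le(2D+\lambda\mathbf 1)\cdot z(B)\le y(D)\cdot z(B)\le g(B\mid S).$$

Closing a block does not increase it. The total gain is at most $1$, so $D\le\mathbf 1$ throughout. In particular, $y(D)$ is always an allowed price vector.

Since $y^i\le 2D+2\lambda\mathbf 1$ just before $Q_i$ is closed, closing it decreases $\|D\|_2^2$ by at least

$$2D\cdot z(Q_i)-\|z(Q_i)\|_2^2\ge y^i\cdot z(Q_i)-3\lambda\|z(Q_i)\|_1 .$$

Let $G$ be the total gain of the batches followed. The total decrease is at most the total increase, so

$$\sum_i y^i\cdot z(Q_i)\le G+3\lambda M=G+\zeta/2.\tag{4}$$

Let $x'$ be the final node, $S'=S_{x'}$ and $Z=\bigcup_iZ_i$. Each $Z_i$ gains less than $\mu$ over a subset of $S'$, so $g(Z\mid S')\le(2q+1)\mu$.

Each $o\in Q_i$ was examined by one of the batch requests considered for $Q_i$. The price of that request was at most $y^i$, because $D$ only grows within a block. Either $o$ was added, and then $o\in S'\cup Z$, or it failed the test against a subset of $S'\cup Z$. In both cases $g(o\mid S'\cup Z)\le y^i\cdot z(o)$. Combining (4) with the gains of the single requests gives

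$$g(Q\mid S')\le g(Z\mid S')+\sum_{o\in Q}g(o\mid S'\cup Z)\le g(S')-g(S_x)+\zeta/2+(3q+1)\mu .$$

Since $4q\mu=\zeta/2$, this proves (2).

The final $D$ is at least the sum of $z(B)$ over the batches followed, minus $\sum_i z(Q_i)$. As $D\le\mathbf 1$, the batches cost at most $u$ more than the small elements of $Q$. The caps exceed the costs of the large elements by at most $ku/q\le u$ in total. This proves (3).

For the last claim, treat all but the last two elements of $Q$ as above, ending at a set $S^\circ$. Of the last two, treat only the one with the larger marginal gain over $S^\circ$, ending at $S'$. Both marginal gains are at most $g(S')-g(S^\circ)+\mu$. Therefore

$$g(Q)\le g(S^\circ)+\big(g(S^\circ)-g(S_x)\big)+2\big(g(S')-g(S^\circ)\big)+k\mu,$$

which gives (2). The skipped element costs at least $\gamma\mathbf 1$, which gives the stronger form of (3). ∎

**Lemma 2.** *A $(K,h)$-loose set $P$ fits a template with $c(P)+5u\le\mathbf 1$. A $(K,h)$-short set fits a template with $5u\le\gamma\mathbf 1$ for which all its elements are large.*

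*Proof.* In both cases, the caps are the costs of the large elements, rounded up to multiples of $u_j/q$. They are at most $1$, because $1$ is such a multiple.

Let $P$ be loose. Take $u_j$ to be the power of two in $(\sigma_j/10,\sigma_j/5]$. The heads contain at most $dK$ elements, and the other elements have total size at most $\sum_jK\sigma_j/u_j\le M/2$. Hence the small elements have total size at most $M/2+dK\le M$. The number of large elements is at most $dK+M/\lambda\le q$.

Consider coordinate $j$ of the cap of a large element $o$. If $o\notin H_j$, then $a_j(o)\le(10K+1)u_j\le Mu_j$, so the coordinate is cheap. Suppose that $o\in H_j$ and $k=|H_j|<r$. Every cost is then at most $\delta\le1/k$, and

$$0\le\frac1k-c_j(o)\le\sum_{v\in H_j}\Big(\frac1k-c_j(v)\Big)=\sigma_j+c_j(P\setminus H_j)\le(K+1)\sigma_j\le Mu_j .$$

So $a_j(o)$ is within $Mu_j$ of $1/k$ and is again cheap. Only heads with at least $r$ elements produce expensive coordinates, and they produce at most $h$.

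If $P$ is short, take $u_j\in(\gamma/10,\gamma/5]$. Every element then has size at least $5$ and is large. There are at most $K\le q$ caps, with at most $d|P|\le h$ coordinates in total. ∎

Call a feasible set $S\subseteq A_t$ *$\kappa$-good* if

$$f(\{v\})\le f(S)+2\zeta\,\mathrm{OPT}\quad\text{and}\quad f(P)\le\kappa f(S)+8\zeta\,\mathrm{OPT}$$

for every $v\in A_t$ and every $(K,h)$-loose or $(K,h)$-short set $P\subseteq A_t$.

**Lemma 3.** *The output $S$ of KnapTree is 2-good.*

*Proof.* Assume $\mathrm{OPT}>0$, and take the guess $\Lambda\in[\mathrm{OPT},2\,\mathrm{OPT})$. No active singleton has value above $\Lambda$, so this guess has not been discarded. An active element that it did not receive has value below $\zeta\gamma\Lambda$. For an active element $v$ that it did receive, the stored singletons give

$$g(\{v\})\le g(S)+\mu.\tag{5}$$

These two facts prove the first inequality.

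Let $P'$ be the received part of $P$. Since $|P|\le1/\gamma$, we have $f(P)\le\Lambda(g(P')+\zeta)$. The second inequality therefore follows from

$$g(P')\le\kappa\,g(S)+3\zeta.\tag{6}$$

We prove (6) for $\kappa=2$. If $|P'|\le1$, use (5). Otherwise take the template of Lemma 2 and apply Lemma 1 to $P'$ from the root, using the stronger load bound if $P$ is short. In both cases $L_{x'}\le\mathbf 1$. So $S_{x'}$ is a feasible candidate, and (2) gives (6). ∎

Fix an optimal set $O\subseteq A_t$. Order it arbitrarily, and let $w(o)$ be the marginal gain of $o$ over its predecessors. Then $w(O)=\mathrm{OPT}$, and submodularity gives $f(P)\ge w(P)$ for all $P\subseteq O$.

**Lemma 4.** *For every integer $k\ge1$, there are a set $O'\subseteq O$ with $w(O')\ge(1-d/k)w(O)$ and a function $X$ from subsets of $O'$ to nonnegative integers with the following properties.*

1. *Every $P\subseteq O'$ other than $O$ is $(2k,X(P))$-loose.*
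2. *If the elements of $O'$ join $P$ independently, each with probability at most $p<1$, then*
$$\mathbb E\,X(P)\le d\,p^r\Big(r+\frac p{1-p}\Big).$$

*Proof.* For each $j$, list $O$ by nonincreasing $c_j$. Choose $i_j\in\{1,\dots,k\}$ so that the set $R_j$ of elements at positions $i_j,i_j+k,i_j+2k,\dots$ has weight at most $w(O)/k$. Put $O'=O\setminus\bigcup_jR_j$. For $P\subseteq O'$, let $H_j$ be the longest prefix of the $j$-th list that is contained in $P$. Let $m_j=|H_j|$ and $X(P)=\sum_{j:\,m_j\ge r}m_j$.

Suppose $P\ne O$. Then $\sigma_j\ge c_j(O\setminus P)\ge\gamma$. We also have $m_j<i_j\le k$, since position $i_j$ either does not exist or holds an element of $R_j$.

The element at position $m_j+1$ is missing from $P$. Hence it and all later elements cost at most $\sigma_j$ each, and the positions strictly between $m_j$ and $i_j$ cost at most $k\sigma_j$ in total. Each element of $R_j$ costs at least as much as each of the next $k-1$ elements. So the positions from $i_j$ onward cost at most $k\,c_j(R_j)\le k\sigma_j$. Thus $c_j(P\setminus H_j)\le2k\sigma_j$, which proves the first property.

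For the second, $\Pr[m_j\ge i]\le p^i$. The expected contribution of knapsack $j$ to $X$ is therefore

$$r\Pr[m_j\ge r]+\sum_{i>r}\Pr[m_j\ge i]\le rp^r+\frac{p^{r+1}}{1-p}.\qquad∎$$

**Lemma 5.** *Let $S$ be $\kappa$-good with $\kappa\in\{2,3\}$. In Setting I, $f(S)\ge(1/\kappa-\varepsilon)\mathrm{OPT}$. In Setting II, $f(S)\ge\frac1{20}(s/d)^{1/r}\,\mathrm{OPT}$.*

*Proof.* Scale $f$ so that $\mathrm{OPT}=1$, and apply Lemma 4 with $k=K/2$.

*Setting I.* Here $\varepsilon/7\le\zeta\le\varepsilon/6$, so $h\ge\lfloor(4d/\zeta)e^{-\zeta/(2\delta)}\rfloor$. It suffices to find a loose or short $P\subseteq O$ with $w(P)\ge1-4\zeta$, because then $f(S)\ge(1-12\zeta)/\kappa\ge1/\kappa-\varepsilon$.

Case 1: $|O|\le1/\zeta$. If $\delta\le\zeta/2$, then $O$ uses at most half of each budget, so it is loose with empty heads. Otherwise $h\ge\lfloor4d/(e\zeta)\rfloor\ge d/\zeta$, so $O$ is short.

Case 2: $|O|>1/\zeta$. Exclude a lightest element of $O$, whose weight is at most $\zeta$. Put each other element of $O'$ into $P$ independently with probability $1-\zeta$. Using $1+a\le2e^{a/2}$ and $r>1/\delta$, we get

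$$\mathbb E\,X\le\frac d\zeta(1+\zeta r)e^{-\zeta r}\le\frac{2d}\zeta e^{-\zeta/(2\delta)}<\frac{h+1}2 .$$

By Markov's inequality, $X>h$ has probability below $1/2$, and the sampling removes weight above $2\zeta$ with probability at most $1/2$. Some outcome avoids both events. It is loose and has weight at least $1-4\zeta$.

*Setting II.* Let $\rho=(s/d)^{1/r}$ and $p=\rho/3$. Since $\rho\ge1/d$, we have $\zeta\le\rho/600$. If some $w(o)\ge p/6$, then $f(S)\ge\rho/18-2\zeta\ge\rho/20$.

Otherwise $|O|>18$. Put each element of $O'$ into $P$ independently with probability $p$, and let $\omega=w(O')\ge0.99$. The weight $w(P)$ has mean $p\omega$ and variance at most $p^2\omega/6$. The inequalities of Chebyshev and Markov give

$$\Pr\Big[w(P)\le\frac{p\omega}2\Big]\le\frac2{3\omega}<0.68,\qquad \Pr[X\ge s]\le\frac{r+1/2}{3^r}\le\frac5{18}.$$

Also $\Pr[P=O]\le3^{-18}$. These three probabilities sum to less than $1$. So some $(K,s-1)$-loose set $P$ has $f(P)\ge0.165\rho$, and $f(S)\ge(0.165\rho-8\zeta)/3\ge\rho/20$. ∎

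Lemmas 3 and 5 together give the approximation ratio.

**Theorem 1.** *At every time, KnapTree returns a feasible set of value at least $(1/2-\varepsilon)\mathrm{OPT}$ in Setting I, and at least $\frac1{20}(s/d)^{1/r}\,\mathrm{OPT}$ in Setting II.*

It remains to bound the complexity.

**Theorem 2.** *KnapTree is deterministic and makes one pass. It uses $O(\gamma^{-h-1}\log(2/\gamma))$ memory and $O(\gamma^{-h}\log^{d+1}(2/\gamma))$ function calls per element.*

*Proof.* If $m$ is the largest singleton value so far, every guess that takes space lies in $[m,m/(\zeta\gamma)]$. There are $O(\log(2/\gamma))$ such guesses.

There are $O(\log^d(2/\gamma))$ units. For a fixed unit, a cheap coordinate has $O(1)$ possible values and an expensive one has at most $10q/\gamma$. So each unit has $O(\gamma^{-h})$ templates. A tree makes $O(1)$ calls per element, which gives the bound on calls.

Every element has size at least $\gamma/\min_ju_j$. By (1), a tree therefore takes $O(1+\gamma^{-1}\min_ju_j)$ memory. Summing over units,

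$$\sum_u\min_ju_j\le\sum_u\prod_ju_j^{1/d}\le(1-2^{-1/d})^{-d}=O(1).$$

One guess thus takes $O(\gamma^{-h}(\log^d(2/\gamma)+\gamma^{-1}))=O(\gamma^{-h-1})$ memory. ∎

## 5 The Sliding Window Algorithm

We describe TreeWindow in Section 5.1 and analyze it in Section 5.2.

### 5.1 The Algorithmic Description

For each guess and template, TreeWindow keeps a list of trees ordered by starting time. These are its *checkpoints*. KnapWindow [16] compares checkpoints by the values of their solutions. We compare their progress at every node, which lets the analysis move from one tree to another in the middle of a walk.

For a reached node $x$, let $B_x$ be the union of the batches on its path. The *signature* of a tree lists its reached nodes and, for each of them, the integers

$$\lfloor g(S_x)/\mu\rfloor,\ \lfloor z_1(B_x)\rfloor,\ \dots,\ \lfloor z_d(B_x)\rfloor .$$

By (1), $B_x$ has size at most $\lambda/\mu$. Hence each template has only $O(1)$ possible signatures.

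**Algorithm 2: TreeWindow**

1. When $v$ arrives, update the stored singletons of each guess that receives it. For each such guess and each template, do the following.
   - Append a new tree, created just before $v$, to the list.
   - Process $v$ in every tree of the list.
   - While two nonadjacent trees have the same signature, delete all trees between them.
2. On a query, return the most valuable feasible subset of $A_t$ among $\emptyset$, the stored singletons and the sets $S_x$.

No guess is ever discarded.

### 5.2 Theoretical Analysis

We first record the properties of the checkpoints. We then derive the approximation ratio and the complexity.

**Lemma 6.** *After each update, every list has $O(1)$ trees, including the first and the latest tree created for it. Two adjacent trees either started at consecutive received elements, or had equal signatures at some time up to the present.*

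*Proof.* A signature that occurred three times would trigger a deletion, so each occurs at most twice. The two ends of a list are never deleted. Two trees become adjacent either when a new tree is appended after the previous latest one, or when the trees between them are deleted because their signatures agree. ∎

**Theorem 3.** *At every time, TreeWindow returns a feasible subset of the window of value at least $(1/3-\varepsilon)\mathrm{OPT}$ in Setting I, and at least $\frac1{20}(s/d)^{1/r}\,\mathrm{OPT}$ in Setting II.*

*Proof.* By Lemma 5, it suffices to show that the output $S$ is 3-good. Choose $\Lambda$, $P'$ and the template as in Lemma 3. Inequality (5) still holds, because the stored singletons are the latest of their levels. So we only need (6) with $\kappa=3$, and we may assume $P'\ne\emptyset$.

Let $v$ be the first active element received by the guess. If the tree started at $v$ survives, the proof of Lemma 3 applies to it. Otherwise, Lemma 6 gives adjacent trees $T_1$ and $T_2$, started before and after $v$ respectively, whose signatures were equal at some time $t'\le t$. All elements in $T_2$ are active. Superscripts below indicate the tree.

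Split $P'$ into the set $P_1$ of elements that arrived by time $t'$ and the remainder $P_2$. Apply Lemma 1 to $P_1$ from the root of $T_1$. This gives a node $x$, reached by time $t'$, with

$$g(P_1)\le2g(S^1_x)+\zeta,\qquad L^1_x\le c(P_1)+2u .$$

Since the signatures agreed, $T_2$ had also reached $x$ by time $t'$, and $g(S^1_x)\le g(S^2_x)+\mu$. The caps on the path to $x$ are the same in both trees, and the total batch costs differ by at most $u$. Hence

$$g(P_1)\le2g(S^2_x)+\zeta+2\mu,\qquad L^2_x\le c(P_1)+3u.\tag{7}$$

The path to $x$ has at most one single request per large element of $P_1$. We may therefore apply Lemma 1 to $P_2$ from $x$ in $T_2$. The resulting node $x'$ satisfies $L^2_{x'}\le c(P')+5u$ and

$$g(P')\le g(P_1)+g(P_2)\le g(S^2_x)+2g(S^2_{x'})+2\zeta+2\mu\le3g(S^2_{x'})+3\zeta .$$

Case 1: $P$ is loose. Then $c(P')+5u\le\mathbf 1$. So $S^2_{x'}$ is feasible, and (6) follows.

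Case 2: $P$ is short and $|P_2|\ge2$. Use the stronger load bound in the second application of Lemma 1. Since $5u\le\gamma\mathbf 1$, the set $S^2_{x'}$ is again feasible.

Case 3: $P$ is short and $|P_2|\le1$. Let $o$ be the last element of $P'$. Then $P'\setminus\{o\}\subseteq P_1$, so we can derive (7) for $P'\setminus\{o\}$ in place of $P_1$. The resulting node has $L^2_x\le c(P')-\gamma\mathbf 1+3u\le\mathbf 1$. Together with (5), this gives

$$g(P')\le2g(S^2_x)+\zeta+2\mu+g(\{o\})\le3g(S)+3\zeta.\qquad∎$$

**Theorem 4.** *TreeWindow is deterministic and makes one pass. It uses $O(\gamma^{-h-1}\log(2\theta/\gamma))$ memory and $O(\gamma^{-h}\log^{d+1}(2/\gamma))$ function calls per element.*

*Proof.* Only $O(\log(2\theta/\gamma))$ guesses ever receive an element, and each element goes to $O(\log(2/\gamma))$ guesses. By Lemma 6, each guess costs $O(1)$ times as much as in Theorem 2. ∎

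## 6 The Lower Bound

We now show that the ratio of Setting II is optimal up to an absolute constant. Section 6.1 builds the hard instance, and Section 6.2 analyzes it.

Fix $d$, $\delta$ and an integer $1\le s\le d$, and let $1/\gamma$ tend to infinity through the integers. The objective is $f(S)=|S|$. Memory is counted in bits, and the algorithm names its output elements by their positions in the stream. Our streams have length at most $\gamma^{-s-1}$, and their costs are multiples of $\gamma/r$. On such streams, both of our algorithms use $O_d(\gamma^{-s}\log^2(1/\gamma))$ bits in Setting II.

### 6.1 The Construction

Put

$$\rho=(s/d)^{1/r},\qquad m=r(s+1)+1,\qquad k=\Big\lfloor\frac re\Big(\frac d{3rs}\Big)^{1/r}\Big\rfloor .$$

Since $(3r)^{1/r}\le\sqrt6$ for $r\ge2$,

$$\frac r{k+1}<e\sqrt6\,\rho<6.7\rho.\tag{8}$$

If $k<r$, then $7\rho>1$ and the desired bound is trivial. Assume from now on that $k\ge r$.

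We have $m+1\le3rs$, so $\binom kr(m+1)\le(ek/r)^r\,3rs\le d$. We can therefore give each $r$-subset $E$ of $\{1,\dots,k\}$ its own knapsacks $(E,1),\dots,(E,m+1)$. In any remaining knapsack, all costs are $\gamma$.

Since $1/r<\delta$, we can fix $\eta>0$ with $krm\eta\le\min\{\delta-1/r,\,1/(2r)\}$. Let $N=\lfloor\eta/\gamma\rfloor$. Let $\mathcal X$ be the set of the $N^m$ vectors in $\mathbb Z^{m+1}$ whose first $m$ coordinates lie in $\{1,\dots,N\}$ and whose coordinates sum to zero.

**Labels.** Independently for each $E$, draw vectors $(x_{E,i})_{i\in E}$ as follows. For every $i\in E$ except the largest, $x_{E,i}$ is independent and uniform in $\mathcal X$. The remaining vector is chosen so that $\sum_{i\in E}x_{E,i}=0$. Each of these vectors has coordinate sum zero, has entries of absolute value at most $rmN$, and takes any given value with probability at most $N^{-m}$. Let $Y_i=(x_{E,i})_{E\ni i}$, and let $\nu_i$ be its distribution.

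**The stream.** The stream consists of $k$ consecutive groups of $n_0=N^{s+1}$ elements. In group $i$, the element at an independent uniform position $J_i$ is *planted* and has label $Y_i$. All other labels in the group are independent samples from $\nu_i$.

**Costs.** Consider an element of group $i$ with label $(x_E)_{E\ni i}$. Its cost in knapsack $(E,l)$ is $\gamma$ if $i\notin E$. If $i\in E$, its cost is

$$\frac{1-(k-r)\gamma}r+k\gamma\,(x_E)_l .$$

By the choice of $\eta$, all costs lie in $[\gamma,\delta]$ when $\gamma$ is small enough.

### 6.2 Theoretical Analysis

We show that large feasible sets consist of planted elements (Lemma 7), and that an algorithm with small memory cannot name even one planted element (Lemma 8).

**Lemma 7.** *The $k$ planted elements form a feasible set. With probability $1-o(1)$, every feasible set of at least $r$ elements contains only planted elements.*

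*Proof.* In knapsack $(E,l)$, the planted elements cost $1-(k-r)\gamma+(k-r)\gamma=1$ in total. In an unused knapsack, they cost $k\gamma\le1$.

Condition on the positions $J_i$. Take any $r$ elements, at least one of which is not planted, and fix a set $E$ that contains their groups. The label of a nonplanted element is independent of all other labels. So the $E$-vectors of the $r$ elements sum to zero with probability at most $N^{-m}$.

If the sum is nonzero, then some coordinate $l$ of it is at least $1$, because its coordinates are integers that add up to zero. The $r$ elements then cost at least $1-(k-r)\gamma+k\gamma>1$ in knapsack $(E,l)$. A union bound over all choices of $r$ elements gives failure probability at most $(kn_0)^rN^{-m}=k^r/N=o(1)$. ∎

**Lemma 8.** *Suppose that a deterministic single-pass algorithm with $\beta$ bits of memory names one position at the end of the stream. This position is planted with probability at most $1/n_0+k\sqrt{\beta/n_0}$.*

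*Proof.* Fix a memory state $\tau$ before group $i$. Let $\Gamma_i(\tau)$ be the distribution of the state after that group when all its labels are independent samples from $\nu_i$. Let $\Gamma_i^{j,y}(\tau)$ be this distribution conditioned on label $j$ being $y$.

The labels are independent, and the new state has entropy at most $\beta$. Hence the mutual informations between the new state and the individual labels sum to at most $\beta$. The inequalities of Pinsker and Jensen give, for every $\tau$,

$$\mathbb E\;\mathrm{TV}\big(\Gamma_i^{J_i,Y_i}(\tau),\Gamma_i(\tau)\big)\le\sqrt{\beta/n_0},\tag{9}$$

where $\mathrm{TV}$ denotes total variation distance.

Let $\pi_i$ be the distribution of the state obtained from the initial state by applying $\Gamma_1,\dots,\Gamma_i$. It does not depend on $(J,Y)=(J_i,Y_i)_{i\le k}$. Given $(J,Y)$, the groups are independent, so the actual states form a Markov chain with transitions $\Gamma_i^{J_i,Y_i}$.

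Applying a common transition cannot increase total variation distance. By the triangle inequality, the conditional distribution of the final state is therefore within

$$\sum_{i=1}^k\mathbb E_{\tau\sim\pi_{i-1}}\mathrm{TV}\big(\Gamma_i^{J_i,Y_i}(\tau),\Gamma_i(\tau)\big)$$

of $\pi_k$. By (9), the expectation of this sum over $(J,Y)$ is at most $k\sqrt{\beta/n_0}$. A state drawn from $\pi_k$ independently of $J$ names a planted position with probability at most $1/n_0$, and the lemma follows. ∎

**Theorem 5.** *Fix $d$, $\delta\in(0,1]$ and an integer $1\le s\le d$. Consider a randomized single-pass algorithm for SMDK that uses $o(\gamma^{-s-1})$ bits on streams of length at most $\gamma^{-s-1}$ whose costs are multiples of $\gamma/r$. For every sufficiently large integer $1/\gamma$, there is such a stream, with costs in $[\gamma,\delta]$ and $f(S)=|S|$, on which*

$$\mathbb E f(S)\le7\,(s/d)^{1/r}\,\mathrm{OPT}.$$

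*The same holds in the sliding window model.*

*Proof.* As noted above, we may assume $k\ge r$. Fix the random bits of the algorithm, and run it on the random stream. By Lemma 8, the first element of its output is planted with probability $o(1)$. By Lemma 7, its output is therefore a feasible set of at least $r$ elements with probability $o(1)$. Since $\mathrm{OPT}\ge k$, inequality (8) gives

$$\mathbb E\Big[\frac{f(S)}{\mathrm{OPT}}\Big]\le\frac{r-1}k+o(1)\le\frac r{k+1}+o(1)<7\rho .$$

This bound is uniform over the random bits. Averaging over them shows that some fixed stream satisfies the claim. For sliding windows, let $W$ be the length of the stream. ∎

## 7 Conclusion

We studied SMDK in append-only streams and over sliding windows. For every fixed $d$, memory polynomial in $1/\gamma$ raises the ratios of [16] from order $1/d$ to $1/2-\varepsilon$ and $1/3-\varepsilon$ respectively. The first of these is optimal by [7]. With $\tilde O(\gamma^{-s})$ memory, the best ratio in both models lies between $\frac1{20}(s/d)^{1/r}$ and $7(s/d)^{1/r}$.

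Two consequences follow for a ratio that does not decay with $d$. For fixed $\delta$, a memory exponent of order $d$ is necessary and sufficient. For nearly linear memory, $\delta=O(1/\log d)$ is necessary and sufficient.

The results are theoretical. The hidden factors are exponential in a polynomial of $d/\zeta$ for KnapTree and doubly exponential for TreeWindow. At $s=1$, the ratio of Setting II exceeds those of [16] only when $d$ is large. We do not claim that $1/3$ is optimal for sliding windows, and we do not know whether the memory exponent for ratio $1/2-\varepsilon$ must grow as $\varepsilon\to0$.

## References

[1] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

[2] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *FOCS*, 2007.

[3] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

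[4] J. Chen, H. L. Nguyen, and Q. Zhang. Submodular maximization over sliding windows. arXiv:1611.00129, 2016.

[5] I. Doron-Arad, A. Kulik, and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.

[6] A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Submodular optimization over sliding windows. In *WWW*, 2017.

[7] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 2023. Theorem numbers refer to arXiv:2003.13459.

[8] S. Ganguly and C. Sohler. d-dimensional knapsack in the streaming model. In *ESA*, 2009.

[9] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[10] C.-C. Huang and N. Kakimura. Improved streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. *Algorithmica*, 2021.

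[11] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM Journal on Discrete Mathematics*, 2022.

[12] R. Krauthgamer and D. Reitblat. Almost-smooth histograms and sliding-window graph algorithms. arXiv:1904.07957, 2019.

[13] A. Kulik, H. Shachnai, and T. Tamir. Maximizing submodular set functions subject to multiple linear constraints. In *SODA*, 2009.

[14] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[15] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 2004.

[16] Y. Wang, Y. Li, and K.-L. Tan. Efficient streaming algorithms for submodular maximization with multi-knapsack constraints. Preprint, June 2017.

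[17] Q. Yu, E. L. Xu, and S. Cui. Submodular maximization with multi-knapsack constraints and its applications in scientific literature recommendations. In *GlobalSIP*, 2016.
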